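# A Frequency-Domain Fundamental Lemma for Continuous-Time Bilinear Systems with Few Tones and Few Input Directions per Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-domain version of Willems' fundamental lemma describes a linear system through experiments that each use one tone and one input direction. We ask how much richer an experiment must be when superposition fails. We consider continuous-time bilinear systems of order $n$ whose drift has no imaginary-axis eigenvalue, with noise-free steady-state data at small amplitude. We prove that $O(\log^3 n)$ simultaneous tones in $O(\log n)$ input directions suffice, whatever the number of inputs. One random experiment of this kind almost surely separates any two given inequivalent systems. If the system is span-reachable and its state is measured, finitely many such experiments represent all of its trajectories. Conversely, $\Omega(\log n)$ tones are necessary, and so are $\Omega(\log n)$ directions when the number of inputs is unrestricted. The order of the direction bound is therefore exact, while the exponent in the tone bound remains between one and three.

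## I. Introduction

Frequency-response testing of a linear system can be split into very simple experiments, each applying one sinusoid along one input direction. Meijer, Nouwens, Dolk and Heemels [1], building on [2], showed that sufficiently many such measurements span all finite trajectories of a controllable linear system, stable or not. Their result is the frequency-domain counterpart of Willems' fundamental lemma [3] for multiple data sets [4].

This splitting relies on superposition. A nonlinear system may have dynamics that appear only when several tones, or several input directions, are present at once. Repeating simpler experiments does not reveal them. Bilinear systems are the basic setting for this issue. They arise in physical models and as Carleman or Koopman lifts, where the order $n$ can be very large. Data-driven methods for them require rank conditions on the measured states and inputs, see, e.g., [5]. Which multisine experiments guarantee such a condition?

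The classical answer grows linearly with $n$. Inequivalent bilinear systems of order $n$ differ in a Volterra term of degree at most $2n$, and a term of degree $d$ can be measured with $d$ tones [6]. Sontag, Wang and Megretski [7] asked which restricted input classes identify bilinear systems. They proved that steps do not, whereas pulses of varying width identify generic systems. We know of no published sublinear bound, on tones or on directions, that holds for all systems.

Related questions occur for read-once algebraic branching programs. Logarithmically many summands of the Shpilka–Volkovich generator detect commutative programs [8]. For general programs, [9] gives a width bound linear in the number of summands, under a degree restriction. Andrews and Forbes [10] prove hardness results for all polynomials that vanish on low-rank matrices. These works concern finitely many variables, rather than continuous-time inputs.

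In this paper, we reduce both linear bounds exponentially. After formulating the problem (Section II), we obtain a fundamental lemma with $O(\log^3 n)$ tones and $O(\log n)$ directions per experiment, together with logarithmic lower bounds (Section III). The system need not be generic or stable, but its drift must have no imaginary-axis eigenvalue. Section IV treats simulation and input-output identifiability, Section V concludes, and the Appendix contains the proofs.

The proofs borrow several tools:

- shifted partial derivatives [11], applied to leading monomials as in [12];
- Petridis' minimal-ratio argument [13];
- the variation formula and nilpotent approximations of geometric control [14], [15];
- successive shifts, as used for rank concentration [8], [16];
- degeneration under a group action, as in [10].

**Notation.** We write $j=\sqrt{-1}$, $(a,b)$ for stacked vectors, and $\otimes$ for the Kronecker product. For matrices $N_i$ and a vector $U$, let $N[U]=\sum_{i\ge1} U_iN_i$. For a space $\mathfrak n$ of matrices, $\mathfrak n^{\le q}$ is the span of all products of at most $q$ of its elements, including $I$. An exponential polynomial is a finite linear combination of functions $t^k\mathrm e^{\lambda t}$, and the numbers $\lambda$ are its exponents. The derivative in direction $\gamma$ is $\partial_\gamma$. Leading monomials refer to the lexicographic order with $a_1>a_2>\cdots$.

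## II. Problem statement

Consider

$$
\Sigma:\quad \dot x=A_0x+\sum_{i=1}^m u_iA_ix+Bu,\qquad y=Cx+Du, \tag{1}
$$

with $x\in\mathbb R^n$. Throughout, **$A_0$ has no eigenvalue on the imaginary axis**. With $\xi=(1,x)$, the state equation reads $\dot\xi=\mathcal A_0\xi+\mathcal A[u]\xi$, where

$$
\mathcal A_0=\begin{bmatrix}0&0\\0&A_0\end{bmatrix},\qquad
\mathcal A_i=\begin{bmatrix}0&0\\Be_i&A_i\end{bmatrix}.
$$

Let $\mathcal R$ be the smallest subspace that contains $\xi_*=(1,0)$ and is invariant under $\mathcal A_0,\dots,\mathcal A_m$. It is the span of the vectors $\xi$ reachable from rest. We call $\Sigma$ *span-reachable* if $\mathcal R=\mathbb R^{n+1}$.

The operator $\frac{d}{dt}-A_0$ has an integrable two-sided Green function $G$. Fix $\bar u>0$ such that $\|G\|_{L_1}\|A[v]\|<1$ for all complex $v$ with $\|v\|\le\bar u$. For $\|u\|_\infty<\bar u$, the Neumann series for $x=G*(Bu+A[u]x)$ gives the unique bounded solution on $\mathbb R$. We call it the *steady state*.

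**Definition 1.** An *$(M,R)$-experiment* records the steady state for

$$
u(t)=V\operatorname{Re}\sum_{k=1}^M U_k\mathrm e^{j\omega_kt}, \tag{2}
$$

where $V\in\mathbb R^{m\times R}$, $U_k\in\mathbb C^R$, $\omega_k>0$ and $\|V\|\sum_k\|U_k\|<\bar u$. The experiment is *random* if its parameters are drawn from a distribution with a density.

Thus $M$ counts tones and $R$ counts directions. The distribution may be confined to any frequency band.

The Neumann series shows that the steady state is real-analytic in the amplitudes $U_k$. It also gives an absolutely convergent expansion $x(t)=\sum_\nu X(\nu)\mathrm e^{j\nu t}$ over the integer combinations $\nu$ of the $\omega_k$. Define $Y(\nu)$ and $Z(\nu)$ likewise for $y$ and for the regressor

$$
z=(1,u)\otimes(1,x).
$$

**Definition 2.** The *data matrix* $\Gamma=(\Gamma_z,\Gamma_{\dot x},\Gamma_y)$ of $Q$ experiments has as its columns the real and imaginary parts of $(Z(\nu),j\nu X(\nu),Y(\nu))$, over all experiments and spectral lines $\nu$.

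Finitely many columns span $\operatorname{im}\Gamma$, and the others may be discarded. Our aim is to find the least $M$ and $R$ for which $\Gamma_z$ can be given full row rank for every span-reachable system of order at most $n$.

## III. Main results

### A. Excitation with few tones and directions

The central result is that a very sparse multisine exposes any false linear relation on the regressor.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let*

$$
M\ge c_0\ln^3(n+2),\qquad R\ge\min\{m,\,100\ln(n+2)\}. \tag{3}
$$

*Let $\eta$ be a real vector that is not orthogonal to $\mathbb R^{m+1}\otimes\mathcal R$. Then, in a random $(M,R)$-experiment on $\Sigma$, the signal $\eta^\top z$ is almost surely not identically zero.*

The first nonzero Volterra term of $\eta^\top z$ can have degree of order $n$, so Lemma 1 cannot be obtained by assigning one tone to each argument of a kernel. We instead expand that term about a multisine with $O(\log^2n)$ tones. This lowers the first nonzero degree by a third without increasing the state dimension, and the step can be repeated. The direction bound follows from a separate entropy argument.

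### B. The fundamental lemma

**Theorem 1.** *Let $\Sigma$ be span-reachable and let (3) hold. Perform $Q\ge(m+1)(n+1)$ independent random $(M,R)$-experiments. Then, almost surely, $\Gamma_z$ has full row rank. In that case, signals $(u,x,y)$, with $u$ locally bounded and measurable and $x$ absolutely continuous, form a trajectory of $\Sigma$ if and only if*

$$
\big(z(t),\dot x(t),y(t)\big)\in\operatorname{im}\Gamma\quad\text{for almost every }t. \tag{4}
$$

The experiments have small amplitude, but the trajectories in (4) may have any amplitude and any initial state. As in [1], the excitation is collective: the frequencies and directions change between experiments. It is the richness of each individual experiment that stays small.

### C. A converse

**Theorem 2.** *For all $M,R\ge1$ there are span-reachable systems with $A_0$ Hurwitz, $C\ne0$ and $D=0$ as follows.*

1. *One has a single input and order less than $2^{5M+2}$. Its output is zero in every experiment with $M$ tones.*
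2. *One has $R+1$ inputs and order $2^{R+1}-1$. Its output is zero in every experiment with $R$ directions, for any number of tones.*

For these systems, $\Gamma_z$ is rank deficient however many such experiments are made. Covering all systems of order at most $n$, with any number of inputs, therefore requires

$$
M>\tfrac15(\log_2n-2),\qquad R>\log_2(n+1)-1.
$$

The least sufficient number of directions is thus $\Theta(\log n)$. The least sufficient number of tones lies between $\Omega(\log n)$ and $O(\log^3n)$. We have not optimized the constants, and the improvement over the linear bounds is asymptotic.

## IV. Applications

### A. Simulation and input-output identifiability

Retain finitely many columns that span $\operatorname{im}\Gamma$. Under Theorem 1, the unknown system can be simulated through

$$
\dot x=\Gamma_{\dot x}\Gamma_z^\dagger z,\qquad y=\Gamma_y\Gamma_z^\dagger z,
$$

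where $\dagger$ denotes the pseudoinverse. The next consequence needs neither state measurements nor reachability.

**Proposition 1.** *Consider two systems of the form (1), of order at most $n$, whose input-output maps from rest differ. Let (3) hold with $2n$ in place of $n$. In one random $(M,R)$-experiment on their parallel connection, their steady-state outputs almost surely differ.*

### B. Example

Let $(\frac d{dt}+1)^5w=u$ and $y=w\,w^{(4)}-\ddot w^2$. The monomials of degree one and two in the filter states give a stable bilinear realization. Every sinusoid produces $y=0$ in steady state, so no sweep of amplitude and frequency distinguishes this system from the zero system. If $w=w_1+w_2$ contains two tones, however, then

$$
y=(\omega_1^2-\omega_2^2)^2\,w_1w_2.
$$

Theorem 2 extends this construction. Proposition 1 shows that every construction hiding from $M$ tones needs order $\exp(\Omega(M^{1/3}))$.

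## V. Conclusions

For continuous-time bilinear systems without imaginary-axis drift eigenvalues, the loss of superposition has only a polylogarithmic cost per experiment. Logarithmically many input directions are necessary and sufficient, and $O(\log^3n)$ tones suffice. Whether $O(\log n)$ tones suffice remains open. Our results concern exact data and give no bound on the conditioning of $\Gamma_z$.

## Appendix – Proofs

Lemma 1 rests on two propositions, which we state first.

Fix $\kappa\ge0$. A *model* $(E,N,b,c)$ consists of a finite-dimensional complex space $E$, a vector $b$, a covector $c$, and finitely many matrices $N_i(t)$. Their entries are exponential polynomials whose exponents have real part at least $-\kappa$. In this Appendix, a *tone* is a function $\gamma(t)=U\mathrm e^{st}$ with $U$ a complex vector and $\operatorname{Re}s>\kappa$. On the span $\mathcal H$ of all tones, the *Volterra terms* of the model are $f_0=cb$ and

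$$
f_q(v)=\int_{t_1<\dots<t_q<0}c\,N(t_q)[v(t_q)]\cdots N(t_1)[v(t_1)]\,b\;dt. \tag{5}
$$

**Proposition 2.** *Let $\dim E\le\bar n$ with $\bar n\ge2$. The first nonzero Volterra term of a model, if there is one, is nonzero on a sum of at most $c_0\ln^3\bar n$ tones, where $c_0$ is absolute.*

For a multilinear form $F(v_1,\dots,v_d)$, its *rank at cut $k$* is its rank as a bilinear form in $v_1\otimes\dots\otimes v_k$ and $v_{k+1}\otimes\dots\otimes v_d$.

**Proposition 3.** *Let $F\ne0$ be a multilinear form on $(\mathbb C^m)^d$, $d\ge1$, with rank at most $\bar n$ at every cut. If $F$ vanishes whenever its arguments span at most $R$ dimensions, then $d\,\bar n\ge\mathrm e^{R/50}$.*

### A. Proof of Lemma 1

If the coefficient of the constant entry of $z$ is nonzero, then $\eta^\top z(0)$ is analytic in the amplitudes and nonzero at zero amplitude. The claim follows.

Otherwise, append the state $\dot\zeta=-\zeta+\eta^\top z$. This gives a system of the form (1), whose steady state remains analytic on the same set of amplitudes. Reuse the symbols $\mathcal A_i$ and $\xi_*$ for it, now in dimension $n+2$, and let $c$ select $\zeta$.

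The covector $c$ is nonzero on the extended reachable span. Indeed, that span projects onto $\mathcal R$. If $c$ vanished on it, so would every $c\mathcal A_i$, and $\eta$ would be orthogonal to $\mathbb R^{m+1}\otimes\mathcal R$. It suffices to prove that $\zeta(0)\ne0$ almost surely.

*Directions.* Some product $\Pi$ of at most $n+1$ of the matrices $\mathcal A_0,\dots,\mathcal A_m$ has $c\Pi\xi_*\ne0$. Replace its factors other than $\mathcal A_0$, in order, by $\mathcal A[v_1],\dots,\mathcal A[v_d]$. This gives a nonzero multilinear form $F$ with $1\le d\le n+1$ and cut ranks at most $n+2$.

If $R\ge100\ln(n+2)$, then $d(n+2)<\mathrm e^{R/50}$. By Proposition 3, $F(Vw_1,\dots,Vw_d)$ is then a nonzero polynomial in $(V,w_1,\dots,w_d)$. The same is clear if $R\ge m$. Hence, for almost every real $V$, the covector $c$ is nonzero on the reachable span of the system restricted to inputs $u=Vw$. Fix such a $V$ and absorb it into the $\mathcal A_i$.

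*Tones.* Take the model with

$$
N_i(t)=\mathrm e^{-\mathcal A_0t}\mathcal A_i\mathrm e^{\mathcal A_0t},\qquad b=\xi_*,\qquad \kappa=2\|\mathcal A_0\|.
$$

Products of the $N_i(t)$ applied to $\xi_*$ span a space invariant under $\mathrm e^{\mathcal A_0\tau}$ and under $\mathcal A_i=N_i(0)$. So $c$ is nonzero on that space, and some $f_q$ is nonzero by Step 1 of part C below.

Let $f_d$ be the first such term. On $v=\sum_{k\le M}U_k\mathrm e^{s_kt}$, it equals

$$
\sum_{k_1,\dots,k_d}c\,(\sigma_dI-\mathcal A_0)^{-1}\mathcal A[U_{k_d}]\cdots(\sigma_1I-\mathcal A_0)^{-1}\mathcal A[U_{k_1}]\,\xi_*, \tag{6}
$$

where $\sigma_l=s_{k_1}+\dots+s_{k_l}$. By Proposition 2, (6) is a nonzero rational function of $(U,s)$.

Now expand the steady-state value $\zeta(0)$ in the amplitudes and their conjugates. Its terms of degree $d$ without conjugates sum to $2^{-d}$ times (6) at $s_k=j\omega_k$. So, for almost every $\omega$, the value $\zeta(0)$ is a nonzero analytic function on the connected set of admissible amplitudes. Its zeros form a null set, and Fubini's theorem completes the proof. ∎

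### B. Two auxiliary lemmas

The first adapts the shifted-derivative count of [11], [12].

**Lemma 2.** *Let $\ell\ge1$ and $g_1,\dots,g_\rho\in\mathbb C[a_1,\dots,a_K]$. Let $\mathcal M_q$ consist of their combinations with polynomial coefficients of degree at most $q$. Suppose that every $\partial g_i/\partial a_k$ lies in $\mathcal M_\ell$. If some $g\in\mathcal M_{2\ell}$ has a leading monomial containing all $K$ variables, then*

$$
K\le8(2\ell+1)(\ln\rho+3).
$$

*Proof.* Put $h=\lceil\ln\rho\rceil+2$ and $L=K\ell$. We may assume $K\ge2h$. Differentiate $g$ once in each variable of a set $S$ of size $h$. Multiply the result by a monomial of degree at most $L$ in the variables outside $S$.

These polynomials have distinct leading monomials. They lie in $\mathcal M_{L+(h+2)\ell}$, because differentiation maps $\mathcal M_q$ into $\mathcal M_{q+\ell}$. Therefore

$$
\binom Kh\binom{K-h+L}{K-h}\le\rho\binom{K+L+(h+2)\ell}{K}.
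$$

The product formulas for binomial coefficients give

$$
\binom{K+L+(h+2)\ell}{K}\le\Big(1+\frac1\ell\Big)^{(h+2)\ell}\binom{K+L}{K}
\le\mathrm e^{h+2}(2\ell+1)^h\binom{K-h+L}{K-h}.
$$

Since $\binom Kh\ge(K/h)^h$ and $\rho\le\mathrm e^{h-2}$, we obtain $K\le\mathrm e^2(2\ell+1)h$. ∎

The second uses the argument of [13]. We apply it to spaces of polynomial maps, on which all evaluations of $\delta_\theta\varphi$ are analytic in $\theta$. For any finite-dimensional $W$, the number $r(W)=\max_\theta\dim\delta_\theta W$ is then attained for almost every $\theta$.

**Lemma 3.** *Let $\delta_\theta$ be commuting linear operators that depend analytically, in this sense, on $\theta$ in a connected open set. Suppose that no nonzero element of a finite-dimensional space $W\ne0$ is annihilated by all products of $\mu$ of these operators. Then*

$$
r(W)\ge(\dim W)^{-1/\mu}\dim W.
$$

*Proof.* Choose a nonzero subspace $W'\subseteq W$ that minimizes $\varepsilon=r(W')/\dim W'$. Let $\Pi$ be a product of the operators and put $W''=W'\cap\ker\Pi$. Since $\Pi$ annihilates $\delta_\theta W''$, for almost every $\theta$ we have

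$$
\dim\delta_\theta\Pi W'\le r(W')-r(W'')\le\varepsilon(\dim W'-\dim W'')=\varepsilon\dim\Pi W'.
$$

Thus $r(\Pi W')\le\varepsilon\dim\Pi W'$. Iterating along a product of $\mu$ operators that does not annihilate $W'$ gives $1\le\varepsilon^\mu\dim W$. Finally, $r(W)\ge\varepsilon\dim W$. ∎

### C. Proof of Proposition 2

By enlarging $c_0$, we may assume $\bar n\ge16$. Set

$$
\mu=\lceil2\ln\bar n/\ln\ln\bar n\rceil,\qquad \ell=4\mu+1,
$$

so that $\bar n^{2/\mu}\le\ln\bar n$. Let $K_0$ be the largest integer $K$ with

$$
K\le8(2\ell+1)\big(6\ln\bar n+\ell\ln(K+1)+3\big). \tag{7}
$$

This inequality first gives $\ln(K_0+1)=O(\ln\ln\bar n)$, and then $K_0=O(\ln^2\bar n)$. Put

$$
k_0=2(K_0+\mu)+\lceil2\ln^2\bar n\rceil=O(\ln^2\bar n).
$$

**Step 1: Reduction to graded models.** Let $\mathfrak n$ be the span of all $N_i(t)$. The polarization of (5), evaluated on tones, is the Laplace transform of the symmetrized kernel. The ordered kernel is analytic. Hence $f_q=0$ exactly when $c\Pi b=0$ for all products $\Pi$ of $q$ elements of $\mathfrak n$. The first nonzero term therefore has degree

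$$
d=\min\{q:\ c\,\mathfrak n^{\le q}b\ne0\}. \tag{8}
$$

Let $E_0=\mathbb Cb$ and $E_q=\mathfrak n^{\le q}b/\mathfrak n^{\le q-1}b$ for $1\le q\le d$. These spaces are nonzero and their dimensions sum to at most $\bar n$, so $d<\bar n$. The matrices $N_i(t)$ induce maps $E_q\to E_{q+1}$, taken to be zero on $E_d$. The covector $c$ induces a covector on $E_d$.

We obtain a *graded model* on $E_0\oplus\dots\oplus E_d$ whose only nonzero Volterra term is $f=f_d$. In Steps 2–5 we work with this model and prove the following claim.

> There is a sum $\alpha$ of $k_0$ tones such that $v\mapsto f(\alpha+v)$ has a nonzero homogeneous part of degree at most $2d/3$.

**Step 2: Expansion about a multisine.** Let $\Phi_v(t)$ solve $\dot\Phi_v=N[v]\Phi_v$ with $\Phi_v(-\infty)=I$. It is a finite sum of iterated integrals, and $f(v)=c\Phi_v(0)b$. Its part of degree $q$ in $v$ raises the grading by $q$, and the same holds for its inverse.

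Put $N_i^\alpha=\Phi_\alpha^{-1}N_i\Phi_\alpha$, and let $\mathfrak n_\alpha$ be the span of all $N_i^\alpha(t)$. Differentiation gives

$$
\Phi_{\alpha+v}=\Phi_\alpha\Phi_v^\alpha,
$$

where $\Phi^\alpha_v$ is built from $N^\alpha$ in place of $N$. This has three consequences.

- **(a)** The homogeneous parts of $f(\alpha+\cdot)$ are the Volterra terms of the model $(E,N^\alpha,b,c\Phi_\alpha(0))$. The same $\kappa$ works, because the exponents of $\Phi_\alpha^{\pm1}$ have nonnegative real part.
- **(b)** The part of $N_i^{\alpha+v}=(\Phi_v^\alpha)^{-1}N_i^\alpha\Phi_v^\alpha$ of degree $q$ in $v$ takes values in $\mathfrak n_\alpha^{\le q+1}$.
- **(c)** We have $\partial_\gamma\Phi_v=\Phi_v\Omega_\gamma(v)$, where $\Omega_\gamma(v)(t)=\int_{-\infty}^tN^v(\tau)[\gamma(\tau)]\,d\tau$.

Let $\Lambda$ be the countable additive group generated by the exponents of $N$. Call tones $\gamma_k=U_k\mathrm e^{s_kt}$ *nonresonant* if the cosets $\beta\cdot s+\Lambda$ are distinct for distinct multi-indices $\beta$. Adjoining almost any tone preserves this property.

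For $v=\sum a_k\gamma_k$, the coefficient of $a^\beta$ in $\Phi_v^{\pm1}$, and hence in $N_i^v$, has its exponents in $\beta\cdot s+\Lambda$. Exponential polynomials with disjoint sets of exponents are linearly independent. This proves:

- **(d)** If the tones are nonresonant and $\alpha=\sum\gamma_k$, then $\mathfrak n_v\subseteq\mathfrak n_\alpha$ for every $v$ in their span.

Finally, let $\mathfrak g=\bigoplus_{p\ge1}\mathfrak g_p$ be the graded Lie algebra generated by $\mathfrak g_1=\mathfrak n$. It has dimension at most $\bar n^2$ and contains the ideal $\mathfrak h=\bigoplus_{p\ge\ell}\mathfrak g_p$. The map $\Psi_v:X\mapsto\Phi_v^{-1}X\Phi_v$ satisfies

$$
\dot\Psi_v=-\Psi_v\operatorname{ad}N[v],\qquad
\partial_\gamma\Psi_v=-\operatorname{ad}\Omega_\gamma(v)\,\Psi_v, \tag{9}
$$

where $\operatorname{ad}X=[X,\cdot\,]$. In particular, the parts of $N_i^v$ and $\Omega_\gamma(v)$ of degree $p-1$ in $v$ take values in $\mathfrak g_p$.

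**Step 3: Certain leading monomials involve few tones.** Fix $p\ge\ell$. Let $\lambda\in\mathfrak g_p^*$ annihilate $[\mathfrak h,\mathfrak h]\cap\mathfrak g_p$, and extend it by zero on the other degrees. Define

$$
\varphi_\lambda(v)=\big(\lambda(N_i^v(t))\big)_{i,t}.
$$

This is a homogeneous polynomial map of degree $p-1$, whose values are functions of $(i,t)$. These maps form a space $W^p$ of dimension at most $\bar n^2$.

By (9), the kernel of $\varphi_\lambda$ is, up to sign,

$$
\lambda\big(\operatorname{ad}N_{i_1}(t_1)\cdots\operatorname{ad}N_{i_{p-1}}(t_{p-1})N_i(t)\big).
$$

Such brackets span $\mathfrak g_p$. As in Step 1, $\lambda\ne0$ therefore implies $\varphi_\lambda\ne0$.

*We claim that, for nonresonant tones, the leading monomial of a nonzero $\varphi_\lambda(\sum a_k\gamma_k)$ contains at most $K_0$ variables.*

Set all variables outside that monomial to zero, and let $K$ be the number that remain. Write

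$$
\mathfrak g/[\mathfrak h,\mathfrak h]=\mathfrak h/[\mathfrak h,\mathfrak h]\ \oplus\ \bigoplus_{q<\ell}\mathfrak g_q.
$$

On this space, $\Psi_v$ is block upper triangular, with blocks $\Psi_{11},\Psi_{12},\Psi_{22}$. By the grading, $\Psi_{22}^{\pm1}$ has degree at most $\ell-2$ in $a$. Let $\Xi$ be the upper right block of $\operatorname{ad}N[v]$, which is linear in $a$. With $T=\Psi_{12}\Psi_{22}^{-1}$, equation (9) yields

$$
\lambda(N_i^v)=\lambda(T\Psi_{22}N_i),\qquad \dot T=-\Psi_{11}\Xi\Psi_{22}^{-1}. \tag{10}
$$

Choose $i$ such that the leading monomial has a nonzero coefficient $\psi(t)$ in $\lambda(N_i^v)$. Let $\mathcal T$ be the span of the time functions that occur as coefficients in the entries of $\Psi_{22}N_i$. Its dimension $\tau$ is at most $\bar n^2(K+1)^\ell$. Those coefficients belong to monomials of degree at most $\ell-2<p-1$, so nonresonance implies $\psi\notin\mathcal T$.

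Let $\mathcal L\phi$ be the Wronskian of a basis of $\mathcal T$ together with $\phi$. This is a differential operator in $t$ of order $\tau$, independent of $a$, whose kernel among analytic functions is $\mathcal T$. Choose $t_0$ with $\mathcal L\psi(t_0)\ne0$. Then the scalar polynomial

$$
g(a)=\big(\mathcal L\,\lambda(N_i^v)\big)(t_0)
$$

has the same leading monomial.

Apply the Leibniz rule to (10). The terms in which $T$ is not differentiated sum to $\lambda(T\mathcal L(\Psi_{22}N_i))=0$. Hence $g$ is a combination of the entries of $\Psi_{11}^{(k)}(t_0)$, $0\le k<\tau$, with polynomial coefficients of degree at most $2\ell$.

The ideal $\mathfrak h$ acts trivially on $\mathfrak h/[\mathfrak h,\mathfrak h]$. So the second equation in (9) expresses $\partial\Psi_{11}/\partial a_l$ as a matrix of degree at most $\ell-2$ in $a$, multiplied by $\Psi_{11}$. Differentiating this identity in $t$ shows that the entries of the $\Psi_{11}^{(k)}(t_0)$ satisfy the hypothesis of Lemma 2. There are at most $\bar n^6(K+1)^\ell$ of them. Thus $K$ satisfies (7), which proves the claim.

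**Step 4: Long brackets become short products.** We choose nonresonant tones $\gamma_1,\dots,\gamma_{k_0}$ successively, each outside a null set, such that $\alpha=\sum\gamma_k$ satisfies

$$
\mathfrak g_p\subseteq\mathfrak n_\alpha^{\le2p/3}\qquad\text{for all }p\ge\ell. \tag{11}
$$

Only finitely many $p$ matter. Fix one, and write $e=p-1\ge4\mu$ and

$$
J=1+\Big\lfloor\frac{e/2-\mu}{K_0+\mu}\Big\rfloor\ge\frac{e}{4(K_0+\mu)}.
$$

Starting from $W_\emptyset=W^p$, define for $\beta=(\beta_1,\dots,\beta_k)$

$$
W_{(\beta,l)}=\partial_{\gamma_{k+1}}^{\,l}\big(W_\beta\cap\ker\partial_{\gamma_{k+1}}^{\,l+1}\big).
$$

Suppose that $\gamma_1,\dots,\gamma_k$ are chosen, $|\beta|<e/2$, and $0\ne\chi\in W_\beta$. By construction, $\chi=\partial_{\gamma_k}^{\beta_k}\cdots\partial_{\gamma_1}^{\beta_1}\varphi$ for some $\varphi\in W^p$. Here each exponent is the largest that leaves a nonzero result at its stage.

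Since tones span $\mathcal H$, there are further tones $\gamma_l'$ on whose span $\chi$ is nonzero. By analyticity, we can choose them jointly nonresonant with the earlier ones. Order their amplitudes after $a_1,\dots,a_k$. The leading monomial of $\varphi$ on all these tones is then $a^\beta$ times that of $\chi$.

By Step 3, it follows that $\prod_l\partial_{\gamma_l'}^{e_l}\chi\ne0$ for at most $K_0$ positive exponents $e_l$, with $\sum e_l=e-|\beta|>e/2$. Moreover,

$$
\sum_l\lfloor e_l/J\rfloor\ge\frac{e/2-K_0(J-1)}{J}\ge\mu.
$$

So some product of $\mu$ operators of the form $\partial_\gamma^J$ does not annihilate $\chi$.

Lemma 3 therefore applies to $W_\beta$. For almost every $\gamma_{k+1}$, the kernel of $\partial_{\gamma_{k+1}}^J$ on $W_\beta$ has relative dimension at most $1-1/\ln\bar n$. Hence

$$
\dim W_{(\beta,l)}\le\Big(1-\frac1{\ln\bar n}\Big)\dim W_\beta\qquad\text{for all }l<J. \tag{12}
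$$

Choose $\gamma_{k+1}$ to satisfy (12) for the finitely many relevant pairs $(p,\beta)$.

Now take any nonzero $\varphi\in W^p$. Differentiate it as often as possible along $\gamma_1$ without obtaining zero, then along $\gamma_2$, and so on. This gives a multi-index $\beta$ of length $k_0$ and a nonzero element of $W_\beta$.

We claim that $|\beta|\ge e/2$. Otherwise, fewer than $2(K_0+\mu)$ entries of $\beta$ are at least $J$. By (12) and $\dim W^p\le\bar n^2$, at most $2\ln^2\bar n$ entries are less than $J$. This accounts for fewer than $k_0$ entries, a contradiction.

Apply this to $\varphi_\lambda$ with $\lambda\ne0$, and put $q=p-1-|\beta|$. Consider the part of $N_i^{\sum a_k\gamma_k+v}$ of degree $q$ in $v$. We have shown that $\lambda$ is nonzero on its coefficient of $a^\beta$, for some $v,i,t$. That coefficient lies in $\mathfrak g_p$. By (b) and (d), it also lies in $\mathfrak n_\alpha^{\le q+1}$, and $q+1\le(p+1)/2\le2p/3$. By duality,

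$$
\mathfrak g_p=\big([\mathfrak h,\mathfrak h]\cap\mathfrak g_p\big)+\big(\mathfrak n_\alpha^{\le2p/3}\cap\mathfrak g_p\big).
$$

The first summand is spanned by brackets of two elements whose degrees are at least $\ell$ and sum to $p$. Induction on $p$ proves (11).

**Step 5: Lowering the degree.** Let $\mathcal U$ be the unital algebra generated by $\mathfrak n$. Choose a product $H$ of homogeneous elements of $\mathfrak h$, possibly empty, with the largest number of factors such that $c\,\mathcal UHb\ne0$. This choice does not depend on any tones. Since $\mathfrak h$ is a Lie ideal, $\mathfrak h\,\mathcal U\subseteq\mathcal U\mathfrak h$. Maximality therefore gives

$$
c\,\mathcal U\,\mathfrak h\,\mathcal UHb=0. \tag{13}
$$

By Step 1, $f_H(v)=c\Phi_v(0)Hb$ is a nonzero polynomial. It belongs to the space of functions $c\Phi_v(0)b'$ with $b'\in\mathcal UHb$, which has dimension at most $\bar n$.

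By (c) and (13), only the terms of $\Omega_\gamma(v)$ of degree at most $\ell-2$ contribute to the derivatives of these functions. Restrict to a span of tones on which $f_H$ is nonzero, and set the variables outside its leading monomial to zero. Lemma 2 shows that at most $K_0$ remain.

Thus $f_H(\gamma_1+\dots+\gamma_{k_0})$ is a nonzero analytic function of the tones. By excluding one more null set at each choice in Step 4, we ensure that $c\Phi_\alpha(0)Hb\ne0$. The degrees of the factors of $H$ sum to at most $d$, so (11) gives $H\in\mathfrak n_\alpha^{\le2d/3}$. Now (a) and (8) prove the claim of Step 1.

**Step 6: Iteration.** By (a), the lowest nonzero homogeneous part $f'$ of $f(\alpha+\cdot)$ is again the first nonzero Volterra term of a model of dimension at most $\bar n$. If $f'(v)\ne0$, then $f(\alpha+\varepsilon v)\ne0$ for some $\varepsilon$. Hence $f$ needs at most $k_0$ more tones than $f'$.

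After at most $\lceil\log_{3/2}\bar n\rceil$ repetitions, the degree is zero and no further tone is needed. The total is at most $k_0\lceil\log_{3/2}\bar n\rceil=O(\ln^3\bar n)$. ∎

### D. Proof of Proposition 3

The forms satisfying the hypotheses define a nonempty closed $GL_m(\mathbb C)$-invariant subset of projective space. Borel's fixed point theorem [17, Theorem 10.4] states that a connected solvable algebraic group acting on a nonempty complete variety has a fixed point. We may therefore assume that every invertible upper triangular matrix, applied to all arguments, multiplies $F$ by a scalar.

For a word $w\in\{1,\dots,m\}^d$, write $F(w)=F(e_{w_1},\dots,e_{w_d})$. The diagonal matrices force all words with $F(w)\ne0$ to have the same *content*, that is, the same number of occurrences of each letter. At least $R+1$ letters occur. Let $o$ be the smallest of them and $\mathcal I$ the set of the others.

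For $i\in\mathcal I$, the unipotent substitution $e_i\mapsto e_i+\varepsilon e_o$ fixes $F$. Differentiating at $\varepsilon=0$ gives, for every word $\bar w$,

$$
\sum_{s:\ \bar w_s=i}F(\bar w[s\to o])=0, \tag{14}
$$

where $[s\to o]$ replaces the letter in position $s$ by $o$.

A *marked word* is a pair $(w,s)$ with $F(w)\ne0$ and $w_s=o$. Call two marked words *$i$-equivalent* if they give the same word $w[s\to i]$. By (14), each class has at least two elements. Members of a class agree on the positions of all letters other than $o$ and $i$.

Let $\chi(w,s)$ be the content of $w_1\cdots w_{s-1}$. It determines the position $s=s(\chi)$. The coefficient matrix at a cut is block diagonal according to prefix content, so the number of prefix contents occurring there is at most its rank. Hence $\chi$ takes at most $d\bar n$ values.

It now suffices to prove the following statement, where entropies use natural logarithms.

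> Let $\mathcal I'\subseteq\mathcal I$, and let a nonempty set of marked words be a union of $i$-classes for every $i\in\mathcal I'$. For a uniformly chosen element, $H(\chi)\ge|\mathcal I'|/50$.

We use induction on $|\mathcal I'|$, the empty case being trivial. Fix $i\in\mathcal I'$, and let $\pi$ be the set of positions of the letter $i$. Every fibre of $\pi$ is a union of $i'$-classes for each $i'\in\mathcal I'\setminus\{i\}$. Thus $H(\chi\mid\pi)\ge(|\mathcal I'|-1)/50$. It remains to show that the mutual information satisfies $I(\chi;\pi)\ge1/50$.

Call a pair $(\chi,\pi)$ *incompatible* if $s(\chi)\in\pi$ or $|\pi\cap[1,s(\chi))|\ne\chi_i$. This has probability zero under the joint law. Let $\varepsilon$ be its probability under the product of the marginals.

Let $\tilde\chi$ have the law of $\chi$. For fixed $\pi$, call an interval $S$ of positions *heavy* if

$$
\mathbb P\big(s(\tilde\chi)\in S,\ (\tilde\chi,\pi)\text{ incompatible}\big)\ge\tfrac12\,\mathbb P\big(s(\tilde\chi)\in S\big).
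$$

Call $(\chi,\pi)$ *flagged* if $s(\chi)$ lies in an interval that is heavy for $\pi$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Summing the heaviness inequalities over such a subfamily, and averaging over $\pi$, shows that flagged pairs have probability at most $4\varepsilon$ under the product law.

Next, take two members of one $i$-class, with marks $s<s'$ and position sets $\pi,\pi'$. Then $\pi'=(\pi\setminus\{s'\})\cup\{s\}$. Every $\tilde\chi$ with $s(\tilde\chi)\in[s,s']$ is incompatible with $\pi$ or with $\pi'$. At position $s$, this holds because $s\in\pi'$. At the other positions, the two prefix counts differ by one.

So $[s,s']$ is heavy for at least one of the two, and that member is flagged. Each class thus has at most one unflagged member. Since classes have at least two members, flagged pairs have probability at least $1/2$ under the joint law.

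The total variation distance between the two laws is therefore at least

$$
\max\{\varepsilon,\tfrac12-4\varepsilon\}\ge\tfrac1{10}.
$$

Pinsker's inequality gives $I(\chi;\pi)\ge2(1/10)^2=1/50$, which completes the induction. Applied to all marked words, it yields $\ln(d\bar n)\ge H(\chi)\ge R/50$. ∎

### E. Proofs of Theorem 1 and Proposition 1

Suppose that $\Gamma_z$ is rank deficient after some experiments, and choose $\eta\ne0$ in its left kernel. By span-reachability and Lemma 1, the next experiment almost surely has a spectral line with $\eta^\top Z(\nu)\ne0$. The rank then increases. It is therefore full after $(m+1)(n+1)$ experiments.

Equation (1) has the form $(\dot x,y)=\Theta z$ for a constant real matrix $\Theta$. Every spectral line satisfies $(j\nu X(\nu),Y(\nu))=\Theta Z(\nu)$. With $\Gamma_z$ of full row rank, $\operatorname{im}\Gamma$ is the graph of $\Theta$. This proves (4).

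For Proposition 1, the parallel connection has order at most $2n$. Some component of the output difference has the form $\eta^\top z$ and is nonzero along a trajectory from rest. Such trajectories have $z\in\mathbb R^{m+1}\otimes\mathcal R$, so Lemma 1 applies. ∎

### F. Proof of Theorem 2

For the first statement, let

$$
\Big(\frac d{dt}+1\Big)^{4M+1}w=u,\qquad y=\det\big[w^{(2i+2l)}\big]_{i,l=0}^{M}.
$$

The monomials of degrees $1,\dots,M+1$ in $w,\dots,w^{(4M)}$ form the state of a bilinear system with linear output. Its order is $\binom{5M+2}{M+1}-1<2^{5M+2}$, and its drift eigenvalues are $-1,\dots,-(M+1)$.

The filter is controllable and the determinant is a nonzero polynomial, so the output is nonzero on some trajectory from rest. Restricting to the reachable span gives a span-reachable system with $C\ne0$.

In an $M$-tone steady state, $w=\sum_{k\le M}w_k$ with $\ddot w_k=-\omega_k^2w_k$. The matrix in the determinant then equals $\sum_kw_k\theta_k\theta_k^\top$, where $\theta_k=((-\omega_k^2)^i)_{i=0}^M$. Its rank is at most $M$, so $y=0$.

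For the second statement, take

$$
\dot x=-x+u\wedge(1+x),\qquad x\in\bigoplus_{k=1}^{R+1}{\textstyle\bigwedge^k}\,\mathbb R^{R+1},
$$

and let $y$ be the coefficient of top degree. This system has order $2^{R+1}-1$ and drift $-I$. It is span-reachable, since wedge products of basis vectors span its state space. If $u$ takes values in $\operatorname{im}V$, the steady state lies in the exterior algebra of $\operatorname{im}V$. Since $\dim\operatorname{im}V\le R$, its component of degree $R+1$ is zero. ∎
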